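# A short stability proof for neuromorphic pellet fuelling of a fusion plasma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuel pellets enter a tokamak one at a time, so the plasma density can only be held near its reference. Jansen, Petri, van Berkel and Heemels established such a practical stability property for a first-order plasma model with a clocked integrate-and-fire controller. Their result assumes a reference larger than one pellet's contribution, and upper bounds on the actuator period and the firing threshold. This paper gives a short proof under the same conditions. After one decaying exponential is subtracted from the density error, it suffices to show that the remainder never exceeds one pellet's contribution, and this takes a single comparison of integrals. The resulting transient bound is slightly better than the original. Two boundary cases of the printed theorem are false and are corrected here: a strict lower bound becomes an equality while the density is far above its reference, and a zero threshold needs a tie-breaking rule.

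## I. INTRODUCTION

The power produced by a fusion plasma depends on its density, and lost particles must be replaced continually. Large tokamaks are expected to do this by injecting frozen fuel pellets. Each pellet raises the density almost instantly, and a centrifuge launcher can release one only at periodic time slots. The only decision left to the controller is which slots to use.

Jansen, Petri, van Berkel and Heemels [1] let an integrate-and-fire neuron take this decision, adapting a controller from [3]. Their main theorem states that, if the launcher is fast enough and the threshold low enough, the density error is ultimately bounded by the contribution of one pellet. The proof derives an implicit equation for the time between launches and bounds that time by analysing a transcendental inequality. It then shows that a positive error contracts from launch to launch, and counts launches to turn this into decay in time. Non-positive errors are treated separately. The extended paper [2] restates the theorem for a positive threshold and a timer starting at zero, and also analyses sigma-delta modulation. Our comparison of proofs is with [1]; we have not examined the appendix of [2].

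For related spiking controllers, auxiliary variables have been used to avoid estimates from spike to spike. Eilers, Stapmanns, Dias and Pfister [4] combine the plant and neuron states so that their jumps cancel. Petri, Scheres, Steur and Heemels [5] subtract the trajectory of an ideal continuous-time loop. In both works a neuron fires the moment it reaches its threshold, so each of its resets removes the same amount of potential. A neuron waiting for a centrifuge overshoots its threshold by a varying amount, and those results do not apply directly.

We use a different auxiliary variable: the error minus a solution of the homogeneous plant equation. This is ordinary superposition, but here it reduces convergence to invariance. We retain two ideas from [1]: dividing a solution at its launches, and noting that a launch follows a threshold crossing within one actuator period.

Our first contribution is a self-contained proof of [1, Theorem 1]. It needs no implicit equation, transcendental inequality, contraction estimate or launch count, and it treats both signs of the error together. The second is a smaller transient bound, valid for all initial values of the neuron and the timer. The third is the correction of two boundary cases in the printed statement, with counterexamples showing that corrections are needed.

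## II. PRELIMINARIES

We use the hybrid solutions of [6, Definitions 2.3 and 2.6]. A solution $q$ is indexed by pairs $(t,j)\in\operatorname{dom}q$, where $t$ is the elapsed time and $j$ is the number of jumps so far. For fixed $j$ it follows a differential equation, which is called flow. A jump takes it from $q(t,j)$ to $q(t,j+1)$. A solution is *maximal* if it cannot be extended, and *$t$-complete* if $t$ is unbounded on its domain. No theorem on hybrid systems will be needed.

## III. HYBRID MODEL FOR THE PLASMA DENSITY

The model in this section and the next is that of [1]. The density $n_e\ge0$ decays with time constant $\tau>0$, and each pellet raises it by $\alpha>0$. For a reference $r>\alpha$, the error $x:=r-n_e\le r$ therefore satisfies

$$\dot x=\frac{r-x}{\tau}\tag{1}$$

between pellets, and drops by $\alpha$ at each pellet. Without pellets, the solutions of (1) starting from $x_0\le r$ and from $0$ are, respectively,

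$$x_{\rm ol}(t):=r-e^{-t/\tau}(r-x_0),\qquad \varphi(t):=r\left(1-e^{-t/\tau}\right).$$

The first is non-decreasing and tends to $r$. The second is strictly increasing. We set

$$\gamma:=\frac{r-\alpha}{r},\qquad \tau_d:=\tau\ln\frac{r}{r-\alpha},$$

so that

$$e^{-\tau_d/\tau}=\gamma,\qquad\varphi(\tau_d)=\alpha.\tag{2}$$

Thus $\tau_d$ is the time the uncontrolled error takes to climb from $0$ to $\alpha$.

## IV. NEUROMORPHIC CONTROLLER

The controller has a membrane potential $\xi$ with threshold $\Delta\ge0$, and a timer $T$ with period $T_c>0$. The closed-loop state $q=(x,\xi,T)$ lies in $\mathcal X:=(-\infty,r]\times[0,\infty)^2$ and obeys

$$
\begin{aligned}
&\text{flow:} & \dot q&=\big((r-x)/\tau,\ \max(0,x),\ 1\big) &&\text{if } T\le T_c,\\
&\text{skip:} & q^+&=(x,\ \xi,\ 0) &&\text{if } T\ge T_c,\ \xi\le\Delta,\\
&\text{launch:} & q^+&=(x-\alpha,\ 0,\ 0) &&\text{if } T\ge T_c,\ \xi\ge\Delta.
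\end{aligned}\tag{3}
$$

Both kinds of jump are permitted when $\xi=\Delta$.

**Remark 1.** The vector field in (3) is globally Lipschitz and its flow preserves $\mathcal X$, so a solution can flow until $T\ge T_c$. A jump is then always available, and it lands in $\mathcal X$ with $T=0$. Hence a maximal solution jumps for the first time no later than $t=T_c$, and exactly once every $T_c$ time units afterwards. In particular it is $t$-complete and $j\le1+t/T_c$ on its domain, so $t+j\to\infty$ is equivalent to $t\to\infty$.

## V. MAIN ANALYSIS

The largest threshold allowed in [1] is

$$\bar\Delta:=r\tau\ln\frac{r}{r-\alpha}-r\tau\left(1-\frac{r-\alpha}{r}e^{T_c/\tau}\right)-rT_c .$$

By (2), this constant is an area under the graph of $\varphi$:

$$\bar\Delta=r(\tau_d-T_c)-r\tau\left(1-e^{-(\tau_d-T_c)/\tau}\right)=\int_0^{\tau_d-T_c}\varphi(v)\,dv.\tag{4}$$

**Theorem 1.** *Let $\tau>0$, $r>\alpha>0$, $T_c\in(0,\tau_d]$ and $\Delta\in[0,\bar\Delta]$. Let $q$ be any solution of (3), and write $x_0:=x(0,0)$.*

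*(i) For all $(t,j)\in\operatorname{dom}q$,*

$$x(t,j)\le\alpha+e^{-t/\tau}\max(0,x_0).\tag{5}$$

*Assume in addition that $\xi(0,0)=0$ and that $q$ never launches from a state with $\xi=0$. The latter holds automatically if $\Delta>0$. Then:*

*(ii) For all $(t,j)\in\operatorname{dom}q$,*

$$
\begin{aligned}
x(t,j)&>-\alpha &&\text{if } x_{\rm ol}(t)>-\alpha,\\
x(t,j)&=x_{\rm ol}(t) &&\text{if } x_{\rm ol}(t)\le-\alpha.
\end{aligned}\tag{6}
$$

*(iii) If $q$ is maximal, then $\limsup_{t+j\to\infty}|x(t,j)|\le\alpha$.*

The proof is in the Appendix. For the same parameter ranges and $\xi(0,0)=0$, [1, Theorem 1] asserts (iii) together with

$$
\begin{aligned}
-\alpha&<x(t,j)\le\gamma^{\,t/\tau_d-1}x_0+\alpha &&\text{if } x_0>0,\\
\min\big(x_{\rm ol}(t),-\alpha\big)&<x(t,j)\le\alpha &&\text{if } x_0\le0.
\end{aligned}\tag{7}
$$

(The fraction defining $\tau_d$ is inverted by a misprint in that statement. We use the positive value from its proof and from [2].)

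Since $\gamma^{\,t/\tau_d-1}=e^{-t/\tau}/\gamma$, inequality (5) gives both upper bounds in (7), and it reduces the transient term by the factor $\gamma<1$. If $x_0>0$, then $x_{\rm ol}>0$, and (6) gives the first lower bound. If $x_0\le0$, then (6) gives the second lower bound, strictly when $x_{\rm ol}(t)>-\alpha$ and with equality otherwise. Theorem 1 therefore contains the printed theorem except in two boundary cases, and the printed theorem is false in both.

- *Strictness.* If $x_0\le-\alpha$, the second line of (7) reads $x_0<x_0$ at $(t,j)=(0,0)$. Statement (6) says exactly when equality holds.
- *Zero threshold.* If $\Delta=0$, system (3) permits a launch at every slot. From $q(0,0)=(-\alpha/2,0,T_c)$ it can jump to $x(0,1)=-3\alpha/2$, which violates (7). Section VI shows that the ultimate bound can fail too. Skipping whenever $\xi=0$, which (3) always permits, restores (ii) and (iii). This rule matches the informal description of $\Delta=0$ in [1], while [2] excludes that value.

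**Remark 2.** Identity (4) also shows that neither parameter bound can be relaxed if (5) is to hold for every initial timer value. Take $x_0=\xi(0,0)=0$. If $T_c>\tau_d$ and $T(0,0)=0$, the error reaches $\varphi(T_c)>\alpha$ at the first slot. If $T_c\le\tau_d$ and $\Delta>\bar\Delta$, choose $u>\tau_d-T_c$ with $\int_0^u\varphi(v)\,dv<\Delta$, and choose $T(0,0)$ so that a slot falls at time $u$. All slots up to and including this one are skipped, so the error reaches $\varphi(u+T_c)>\alpha$.

## VI. NUMERICAL EXAMPLE

We evaluate the bounds for the parameters of [1]: $\alpha=10^{19}$ particles/m³, $r=7\alpha$, $\tau=0.1$ s and $T_c=0.01$ s. These give $\tau_d\approx0.0154$ s and $\bar\Delta\approx1.008\times10^{16}$. Starting from an empty vessel, $x_0=r$, inequality (5) guarantees $x\le1.1\alpha$ from $t=\tau\ln70\approx0.425$ s onwards. Bound (7) gives the same guarantee $\tau_d$ later, at about $0.440$ s.

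Now take $\Delta=0$ and consider the solution that launches at every slot. The errors just after successive launches satisfy

$$x_{k+1}=r-e^{-T_c/\tau}(r-x_k)-\alpha,$$

and so converge to $r-\alpha/(1-e^{-T_c/\tau})\approx-3.51\alpha$. The tie-breaking rule therefore cannot be dropped from (iii).

## VII. CONCLUSIONS

We have proved the practical stability theorem of [1], with two boundary cases corrected, by showing that a shifted error never exceeds $\alpha$. The threshold condition has a direct meaning: a neuron integrating an error that rises from zero must reach its threshold at least one actuator period before that error reaches $\alpha$. The proof also bears on some variations raised in [1] and [2].

*a) Jitter:* The proofs of (i) and (ii) use the timer only to ensure that no interval of flow is longer than $T_c$. They remain valid for irregular slots with this property.

*b) Other reset rules:* The proof of (i) needs only $\xi\ge0$ after a launch. Hence (5) also holds with the sigma-delta reset $\xi^+=\xi-\Delta$ of [2]. The proof of (ii) does use the reset to zero.

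*c) Delayed or lost pellets:* The argument requires each launch to lower the error immediately, so it does not cover these effects.

## APPENDIX

**Proof of Theorem 1.** Cut $\operatorname{dom}q$ at the launches and call the pieces *cycles*. A cycle starts at $(0,0)$ or just after a launch. It runs up to and including the point from which the next launch is made, if there is one. Skips change neither $x$ nor $\xi$. Within a cycle, these two variables are therefore continuous functions of $t$ alone that solve the flow equations, and we omit $j$.

**Upper bound**

Define the shifted error

$$z(t,j):=x(t,j)-e^{-t/\tau}\max(0,x_0).$$

Then $z\le x$ and $z(0,0)\le0$. The subtracted term solves $\dot w=-w/\tau$, so $z$, like $x$, solves (1) within each cycle and drops by $\alpha$ at each launch. We must show that $z\le\alpha$.

We claim that *if a cycle starts with $z\le0$, then $z\le\alpha$ throughout that cycle.* The next cycle then also starts with $z\le0$, so (i) follows from the claim by induction.

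Suppose that $z(t)>\alpha$ somewhere in such a cycle. By continuity, $z(s)=0$ at some earlier time $s$ of the cycle. Hence $z(s+v)=\varphi(v)$ for $0\le v\le t-s$, and $t-s>\tau_d$ by (2). The open interval $(s+\tau_d-T_c,\ t)$ is thus longer than $T_c$, so it contains a jump time $s+u$. Since $T_c\le\tau_d$, this jump lies strictly between $s$ and $t$, so it is a skip. But $\xi(s)\ge0$ and $\dot\xi\ge x\ge z$, so (4) gives

$$\xi(s+u)\ \ge\ \int_0^u\varphi(v)\,dv\ >\ \int_0^{\tau_d-T_c}\varphi(v)\,dv\ =\ \bar\Delta\ \ge\ \Delta .$$

A skip requires $\xi\le\Delta$. This contradiction proves the claim, and hence (i).

**Lower bound**

Under the additional assumptions, every cycle starts with $\xi=0$ and every launch is made with $\xi>0$. As $\dot\xi=\max(0,x)$, the error is positive somewhere in each cycle that ends in a launch. By (1) and $x\le r$, the error is non-decreasing within a cycle. So every launch is made with $x>0$, and every cycle after the first starts and stays above $-\alpha$.

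On the first cycle $x=x_{\rm ol}$, so (6) holds there. On later cycles $x>-\alpha$, and also $x_{\rm ol}>0$, because $x_{\rm ol}$ is non-decreasing and was positive at the first launch. This proves (ii).

**Ultimate bound**

Let $q$ be maximal. By Remark 1, it suffices to let $t\to\infty$. The right-hand side of (5) tends to $\alpha$. Since $x_{\rm ol}(t)\to r>0$, (6) gives $x>-\alpha$ for all large $t$. This proves (iii). ∎
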